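\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm d}
\newcommand{\UW}{\mathrm{UW}}

\begin{document}

\title{Voluntary Side Payments between Unequal Providers: A Unique Pure Equilibrium Outcome\\ under Regular Pass-Through}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the two-sided market of Maill\'e and Schwartz, in which content providers (CPs) decide what to pay to locally monopolistic access providers (ISPs), and both sides make Cobb--Douglas investments with decreasing returns. Those authors computed the symmetric equilibrium for identical providers and exponential demand. We prove that the game has exactly one pure subgame-perfect outcome for any number of arbitrarily different ISPs and CPs. Each ISP--CP pair may have its own demand curve, provided it is log-concave with a nondecreasing pass-through rate that satisfies an explicit curvature bound. Exponential, linear, logit, probit and Gumbel demands all qualify. The result can fail without the curvature bound or without decreasing returns.

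The neutral game also has a unique pure outcome under these assumptions. For a fixed set of providers and high enough advertising rates, side payments benefit every ISP, every CP and the user population of every pair. With exponential demands, it suffices that each advertising rate be at least $1.29$ times the corresponding mean willingness-to-pay.
\end{abstract}

\section{Introduction}

A central question in the network neutrality debate is whether money should be allowed to flow between content providers and the ISPs that deliver their traffic. Maill\'e and Schwartz~\cite{MS} proposed to leave the amount of this \emph{side payment} to the CPs. Their game has four stages: network investments, side payments, user prices, and content investments. Their main result \cite[Prop.~2]{MS} gives its unique symmetric equilibrium, in which CPs may freely choose a positive payment.

That result requires identical ISPs, identical CPs and exponential demand. It is derived from first-order conditions, and it leaves open whether asymmetric equilibria exist as well. These restrictions matter for policy: providers differ greatly in size, costs and advertising revenue, and two regimes are hard to compare if one of them has several outcomes, or none.

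In this paper we remove the symmetry from both the assumptions and the conclusion, and we replace exponential demand by a nonparametric class. We keep the local monopolies, the order of moves and the Cobb--Douglas investments with decreasing returns, and we work with pure strategies. Our results are the following.
\begin{itemize}
\item Let every ISP--CP pair have its own advertising rate, its own sensitivity to network quality, and its own demand curve with \emph{regular pass-through} (Section~\ref{sec:model}). Then a subgame-perfect equilibrium exists, and all such equilibria have the same outcome, which is the limit of a contracting iteration (Proposition~\ref{prop:main}). The neutral game also has a unique outcome (Proposition~\ref{prop:neutral}).
\item The conclusion can fail without decreasing returns. It can also fail if demand is only log-concave with increasing pass-through, even for identical providers (Proposition~\ref{prop:limits}).
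\item For a fixed set of providers, a condition checked separately on each pair ensures that all providers and all user populations gain from side payments. It holds when advertising rates exceed thresholds that depend only on the pair's own demand curve (Proposition~\ref{prop:pareto}).
\end{itemize}
The main difficulty lies in the first stage, since the investment of one ISP changes the user prices of all ISPs and, for general demand, all side payments. We show that, after these reactions, the marginal return of each ISP to a proportional increase of its investment is nondecreasing in \emph{every} investment. Decreasing returns then give a contraction.

Several other works study neutrality with two-sided models. The demand model of~\cite{MS} is due to Musacchio \emph{et al.}~\cite{MSW}, who let symmetric ISPs set the side payments; ISP-set charges are also studied by Economides and T{\aa}g~\cite{ET} and Njoroge \emph{et al.}~\cite{Nj}. Among models with voluntary payments, Ma~\cite{Ma} lets heterogeneous CPs subsidize the users of one ISP, and obtains uniqueness at a fixed access price under a condition on marginal utilities. Kalvit \emph{et al.}~\cite{Ka}, Agarwal and Manjunath~\cite{AM}, and Malik \emph{et al.}~\cite{MHHN} consider CPs that help fund the capacity of a single ISP. Malik \emph{et al.}~\cite{MHH} consider one CP and several ISPs, and find a continuum of equilibrium efforts for two asymmetric ISPs. These papers analyze different games. To our knowledge, the result of~\cite{MS} has not previously been extended to unequal providers or to other demand curves.

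Our proofs borrow several known tools. We describe demand by its pass-through rate, as in Bulow and Pfleiderer~\cite{BP} and Weyl and Fabinger~\cite{WF}. We use share functions from aggregative games~\cite{CH}, a potential function~\cite{MoSh}, and a pointwise maximization similar to Myerson's~\cite{My}. Arguments based on monotone, subhomogeneous maps are familiar from power control~\cite{Ya}, and monotone comparisons of equilibria from supermodular games~\cite{MR}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:analysis} solves and compares the two regimes. Section~\ref{sec:entry} draws consequences for CP entry, Section~\ref{sec:numerical} evaluates them on an example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

There are $N\ge1$ ISPs, indexed by $n$, and $M\ge1$ CPs, indexed by $m$. We call a pair $(n,m)$ a \emph{link}.

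\subsection{Payment structure}

Each ISP serves its own population of users. For a click on link $(n,m)$, ISP $n$ receives $p_{nm}\in\mathbb R$ from the user and $q_{nm}\in\mathbb R$ from CP $m$. The CP receives $a_{nm}>0$ from advertisers. As in~\cite{MS}, prices and side payments may be negative.

\subsection{ISP profits}

If ISP $n$ invests $t_n\ge0$ and CP $m$ invests $c_m\ge0$, the number of clicks on their link is
\[
B_{nm}=c_m^{v_m}\,t_n^{w_{nm}}\,D_{nm}(p_{nm}).
\]
The exponents are positive and returns are decreasing: $v_m+w_{nm}<1$. Consequently
\[
\kappa:=\max_{n,m}\frac{w_{nm}}{1-v_m}<1 .
\]
With a unit investment cost $\alpha_n>0$, ISP $n$ earns
\[
\Pi_{T_n}=\sum_m(p_{nm}+q_{nm})B_{nm}-\alpha_nt_n .
\]

Each demand curve $D$ is continuous on $\mathbb R$ and has a choke price $\bar p\in(0,\infty]$. It vanishes for $p\ge\bar p$, and on $(-\infty,\bar p)$ it is $C^4$ with $D>0$ and $D'<0$. On that interval we define
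\[
\mu:=-\frac{D}{D'},\qquad \lambda:=1-\mu',\qquad \tau:=\frac1\lambda,\qquad \omega:=\mu\tau',\qquad \zeta:=\tau\mu\omega' .
\]
Here $\tau$ is the rate at which a monopolist passes costs through to its price. The quantities $\omega$ and $\zeta/\tau$ are the first and second derivatives of $\tau$ with respect to $-\ln D$. We say that $D$ has \emph{regular pass-through} if
\begin{itemize}
\item[] (D1) $\mu'\le0$, that is, $D$ is log-concave, so that $0<\tau\le1$;
\item[] (D2) $\omega\ge0$, that is, pass-through is nondecreasing in the price;
\item[] (D3) $|\zeta|\le(1+\omega)^2$.
\end{itemize}
These conditions are unaffected by replacing $D(p)$ with $\gamma D((p-p_0)/\theta)$, where $\gamma,\theta>0$. Table~\ref{tab:demands} gives examples. Unless stated otherwise, all the $D_{nm}$ have regular pass-through. They need not belong to the same family.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c|c|c}
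Demand & $D(p)$ & $\tau$ & $\omega$ & $\zeta$\\ \hline
exponential & $e^{-p}$ & $1$ & $0$ & $0$\\
power (linear if $b=1$) & $(\bar p-p)^b$, $b>0$ & $b/(b+1)$ & $0$ & $0$\\
logit & $1/(1+e^p)$ & $1-D$ & $D$ & $-D(1-D)$\\
Gumbel & $\exp(-e^p)$ & $1/(1+e^{-p})$ & $(1-\tau)^2$ & $-2\tau(1-\tau)^3$\\
probit & $\int_p^\infty e^{-z^2/2}\dd z$ & \multicolumn{3}{c}{see Appendix~\ref{app:demand}}
\end{tabular}
\caption{Demand curves with regular pass-through}
\label{tab:demands}
\end{table}

\subsection{CP profits}

With a unit investment cost $\beta_m>0$ and an entry cost $c_e$, which is sunk except in Sections~\ref{sec:entry} and~\ref{sec:numerical}, CP $m$ earns
\[
\Pi_{C_m}=\sum_n(a_{nm}-q_{nm})B_{nm}-\beta_m(c_m+c_e).
\]
The model of~\cite{MS} is the special case in which no parameter depends on $n$ or $m$, and
\begin{equation}\label{eq:MS}
D_{nm}(p)=\gamma e^{-p/\theta},\qquad \gamma=\frac{1-e^{-kM}}{M^{1-v}N^{1-w}}.
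\end{equation}
There, $\theta>0$ is the mean willingness-to-pay and $k>0$ measures the taste for variety.

\subsection{Order of decisions}

\subsubsection{Neutral regime}
All side payments are zero. The ISPs first choose their investments and prices together. The CPs then invest.

\subsubsection{Non-neutral regime}
There are four stages:
\begin{enumerate}
\item each ISP $n$ chooses $t_n$;
\item each CP $m$ chooses $(q_{nm})_n$;
\item each ISP $n$ chooses $(p_{nm})_m$;
\item each CP $m$ chooses $c_m$.
\end{enumerate}

In both regimes, moves within a stage are simultaneous and earlier moves are observed. An \emph{equilibrium} is a subgame-perfect equilibrium in pure strategies. Its \emph{outcome} is the list $(t,q,p,c)$ of decisions actually taken.

\section{Analysis of the games}\label{sec:analysis}

Both games are solved with a few functions of one variable attached to each link. Fix a link and omit its indices. For $y\ge0$ put $x:=1/(1+y)$, and define $P^0(y)$ and $P(y)$ as the respective solutions $p<\bar p$ of
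\begin{equation}\label{eq:P}
p=x\mu(p)\qquad\text{and}\qquad a+p=\mu(p)\bigl(1+x\lambda(p)\bigr).
\end{equation}
A superscript $0$ always refers to the neutral regime. We set
\begin{align*}
V^0&:=aD(P^0), & W^0&:=\mu(P^0)D(P^0), & \psi^0(y)&:=y/V^0(y),\\
V&:=\bigl(a+P-x\mu(P)\bigr)D(P), & W&:=\mu(P)D(P), & \psi(y)&:=y/V(y).
\end{align*}
Lemma~\ref{lem:link} shows that these functions are well defined, and that $\psi$ and $\psi^0$ are increasing bijections of $(0,\infty)$.

For each CP let $s_m:=v_m/(1-v_m)$ and $K_m:=(v_ms_m/\beta_m)^{s_m}$. Given positive investments $t$, the equations
\begin{equation}\label{eq:shares}
\psi_{nm}(y_{nm})=\frac{t_n^{w_{nm}}}{Z_m}\quad(1\le n\le N),\qquad \sum_ny_{nm}=s_m
\end{equation}
have a unique positive solution $Z_m(t),(y_{nm}(t))_n$. Indeed, $\sum_n\psi_{nm}^{-1}(t_n^{w_{nm}}/Z)$ decreases strictly from $\infty$ to $0$ as $Z$ grows. We define $Z_m^0(t)$ and $y^0_{nm}(t)$ in the same way from $\psi^0_{nm}$. The ratio $y_{nm}/s_m$ will be the share of CP $m$'s net revenue that comes through ISP $n$.

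We begin with the neutral game. For the model~\eqref{eq:MS}, it was solved in~\cite{MSW}; see \cite[Prop.~1]{MS}.

\begin{proposition}\label{prop:neutral}
Under regular pass-through and decreasing returns, the neutral game has exactly one equilibrium outcome. The ISP investments $t^0$ are the unique positive solution of
\begin{equation}\label{eq:neutral}
\alpha_nt_n=\sum_m w_{nm}K_m\,t_n^{w_{nm}}\,Z^0_m(t)^{s_m}\,W^0_{nm}\bigl(y^0_{nm}(t)\bigr),\qquad 1\le n\le N.
\end{equation}
At $t=t^0$, prices are $p_{nm}=P^0_{nm}(y^0_{nm})$ and CP investments are $c_m=(v_ms_mZ_m^0/\beta_m)^{1+s_m}$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:neutral}.
\end{IEEEproof}

For the non-neutral game, write $u_n:=\ln t_n$ and define
\begin{equation}\label{eq:R}
R_{nm}(t):=K_m\,t_n^{w_{nm}}Z_m^{s_m}\frac{W_{nm}(y_{nm})}{1+y_{nm}},\qquad
\Phi_n(u):=\ln\Bigl(\frac1{\alpha_n}\sum_m\frac{\partial R_{nm}}{\partial u_n}\Bigr).
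\end{equation}
The derivatives are positive, and are given explicitly in Appendix~\ref{app:invest}. Our main result is the following.

\begin{proposition}\label{prop:main}
Under regular pass-through and decreasing returns, the non-neutral game has an equilibrium, and all its equilibria have the same outcome:
\begin{itemize}
\item ISP investments are $t_n^*=e^{u_n^*}$, where $u^*$ is the unique fixed point of $\Phi$. The map $\Phi$ is nondecreasing in every coordinate, and
\[
\|\Phi(u)-\Phi(\tilde u)\|_\infty\le\kappa\,\|u-\tilde u\|_\infty\qquad\text{for all }u,\tilde u\in\mathbb R^N;
\]
\item with $y_{nm}=y_{nm}(t^*)$, user prices and side payments are
\begin{equation}\label{eq:pq}
p_{nm}=P_{nm}(y_{nm}),\qquad q_{nm}=\frac{\mu_{nm}(p_{nm})}{1+y_{nm}}-p_{nm};
\end{equation}
\item CP investments are $c_m=\bigl(v_ms_mZ_m(t^*)/\beta_m\bigr)^{1+s_m}$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
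The proof occupies Appendices~\ref{app:demand} to~\ref{app:invest}. We first show that every pricing subgame has an equilibrium. Next, the payments~\eqref{eq:pq} secure each CP more than any other payments can, whichever pricing equilibrium follows. Finally, we prove that $\Phi$ is a monotone contraction, which gives both uniqueness and the global optimality of each investment.
\end{IEEEproof}

The formulas lead to two observations.
\begin{enumerate}
\item By~\eqref{eq:Pprime}, the payment~\eqref{eq:pq} on a given link satisfies
\[
\frac{\dd q}{\dd y}=-\frac{x^2\mu\,\omega}{1+\tau y+\omega}\le0 .
\]
With constant pass-through, it is therefore independent of investments. It equals $a_{nm}-\theta_{nm}$ for exponential demand and $(a_{nm}-\bar p_{nm})/2$ for linear demand. With logit, probit or Gumbel demand, an ISP that carries a larger share of a CP's business receives strictly less per click.
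\item In the model~\eqref{eq:MS}, uniqueness forces the outcome to be symmetric. Put $s=v/(1-v)$, $y=s/N$, $\pi=1/(1+y)$ and
\begin{equation}\label{eq:chi}
\chi:=1-\Bigl(1-\frac1N\Bigr)\frac{y^2}{(1+y)(1+y+y^2)} .
\end{equation}
The elasticity $\epsilon_n$ in~\eqref{eq:eps} then equals $\chi/\pi$, and the fixed point is
\[
t^*=\left[\Bigl(\frac{Mw\chi}{\alpha}\Bigr)^{1-v}\Bigl(\frac{Nv}{\beta}\Bigr)^{v}\gamma\theta\,e^{a/\theta-1-\pi}\right]^{\frac1{1-v-w}} .
\]
This is the investment of \cite[Prop.~2]{MS}, up to a misprint: the factor $(1-\pi)^v$ there should be $(1-\pi)^{-v}$, as the preceding lines of that paper's derivation show. So that profile resists all deviations, and no asymmetric equilibrium outcome exists.
\end{enumerate}

Neither decreasing returns nor (D3) can simply be deleted from Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:limits}
\begin{itemize}
\item Let $N=M=1$ and $0<v<1$. The non-neutral game has no equilibrium if $v+w>1$, or if $v+w=1$ and $\alpha$ is small enough.
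\item Take one CP and $N\ge2$ identical ISPs, with $v+w<1$. There is a smooth demand curve satisfying (D1) and (D2) for which the non-neutral game has no equilibrium with equal ISP investments. It therefore has either no equilibrium or several equilibrium outcomes.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:limits}.
\end{IEEEproof}

We can now compare the regimes without computing either outcome. The surplus of the users of link $(n,m)$ is
\[
\UW_{nm}:=c_m^{v_m}t_n^{w_{nm}}\int_{p_{nm}}^\infty D_{nm}(p)\,\dd p .
\]

\begin{proposition}\label{prop:pareto}
Assume regular pass-through and decreasing returns. Let $C_{nm}=4/3$ if $D_{nm}$ has constant pass-through, and $C_{nm}=5/3$ otherwise. Suppose that on every link
\begin{equation}\label{eq:cond}
W_{nm}(y)\ge C_{nm}W^0_{nm}(y)\qquad\text{for }0<y\le s_m .
\end{equation}
Then every investment $t_n$ and $c_m$, every profit $\Pi_{T_n}$ and $\Pi_{C_m}$, and every surplus $\UW_{nm}$ is strictly larger in the non-neutral outcome than in the neutral one. Condition~\eqref{eq:cond} holds on a link in each of these cases:
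\begin{itemize}
\item demand is exponential and $a_{nm}\ge(1+\ln\frac43)\,\theta_{nm}\approx1.288\,\theta_{nm}$;
\item demand is linear and $a_{nm}\ge(4/\sqrt3-1)\,\bar p_{nm}\approx1.309\,\bar p_{nm}$;
\item $a_{nm}$ exceeds a finite threshold that depends only on $D_{nm}$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:pareto}.
\end{IEEEproof}

These three thresholds do not involve the number of providers, their costs or the investment exponents.

\section{Entry game for Content Providers}\label{sec:entry}

We now return to the model~\eqref{eq:MS}, for which~\cite{MS} compares the regimes numerically under free entry. Let $c_e>0$. In each regime, the number of entrants is the largest $M$ at which CP profit is nonnegative, or zero if there is none; compare \cite[Prop.~3]{MS}. Write $\UW=\sum_{n,m}\UW_{nm}$ and $r=a/\theta$. With $\chi$ as in~\eqref{eq:chi}, define
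\[
\Gamma_U:=\chi^we^{r-1}r^{-v},\qquad \Gamma_C:=\chi^we^{r-1}r^{w-1}.
\]

\begin{proposition}\label{prop:entry}
In the model~\eqref{eq:MS} with any fixed $M$, allowing side payments multiplies user welfare by $\Gamma_U^{1/(1-v-w)}$. It multiplies CP profit before entry costs by $\Gamma_C^{1/(1-v-w)}$. Under free entry:
\begin{itemize}
\item if $\Gamma_U,\Gamma_C\ge1$, the non-neutral regime has at least as many CPs and at least as much user welfare as the neutral one. This holds for all sufficiently large $r$ and for all sufficiently small $r$;
\item if $\Gamma_U,\Gamma_C\le1$, both comparisons are reversed. For $N\ge2$, this holds in a neighborhood of $r=1$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
With exponential demand, $\UW$ is $\theta$ times the total number of clicks. In the non-neutral outcome, $p/\theta=1+\pi-r$, and the investment conditions read $M\beta c=v\,\UW$ and $N\alpha t=w\chi\,\UW$. In the neutral outcome, $p/\theta=\pi$, $M\beta c=vr\,\UW^0$ and $N\alpha t=w\,\UW^0$. Substituting into $\UW=\theta NM\gamma c^vt^we^{-p/\theta}$ gives
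\begin{equation}\label{eq:UW}
\UW^{1-v-w}=J\chi^we^{r-1},\qquad(\UW^0)^{1-v-w}=Jr^v,\qquad
J:=(1-e^{-kM})\,\theta e^{-\pi}\Bigl(\frac v\beta\Bigr)^v\Bigl(\frac w\alpha\Bigr)^w .
\end{equation}
The CP profits before entry costs are $(1-v)\UW/M$ and $(1-v)r\,\UW^0/M$. This yields both ratios.

These profits tend to zero as $M\to\infty$, so the number of entrants is finite. Their ratio does not depend on $M$, so $\Gamma_C$ orders the numbers of entrants. The welfare comparisons follow because $J$ increases with $M$. Finally, $\Gamma_U$ and $\Gamma_C$ tend to infinity as $r\to0$ or $r\to\infty$. At $r=1$ both equal $\chi^w$, which is less than $1$ when $N\ge2$.
\end{IEEEproof}

\section{Numerical results}\label{sec:numerical}

We evaluate these formulas at the default values of~\cite{MS}: $N=2$, $v=w=0.3$, $\alpha=\beta=1.2$, $k=0.1$, $c_e=0.15$, $a=15$ and $\theta=10$. Here $\kappa=3/7$ and $\chi\approx0.985$. At fixed $M$, side payments multiply user welfare by about $2.55$. With the $67$ entrants reported in~\cite{MS}, formula~\eqref{eq:UW} gives $\UW\approx17.35$, which agrees with the value plotted there.

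When $r$ varies, $\Gamma_U<1$ approximately on the interval $(0.040,\,1.006)$, and $\Gamma_C<1$ approximately on $(0.458,\,1.015)$. This supports the observation in~\cite{MS} that the ranking of the regimes changes near $a=\theta$. It also qualifies the suggestion made there that low advertising revenues favor neutrality: they do so only on an intermediate range.

\section{Concluding Comments}\label{sec:conclusion}

Under regular pass-through and decreasing returns, letting CPs choose the side payments leads to a single pure equilibrium outcome, however much the providers differ. When advertising rates are high enough on all links, that outcome improves on neutrality for every provider and every user population in a given market.

Several questions remain open. Condition (D3) is sufficient and cannot be dropped, but we do not claim that it is the weakest possible bound. We have not treated mixed strategies or ISPs competing for the same users. Our entry analysis covers only identical providers with exponential demand.

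\appendix

\subsection{Properties of demand on one link}\label{app:demand}

Under (D1) and (D2), the functions $\mu$ and $\lambda$ are positive and nonincreasing, and $D$ decays at least exponentially as $p\to\infty$. If $\bar p<\infty$, then $\int^{\bar p}\dd p/\mu=\infty$ because $D(\bar p)=0$, so $\mu\to0$ at $\bar p$. We also have
\begin{equation}\label{eq:muD}
(\mu D)'=-\lambda D .
\end{equation}
For $y>0$, define
\[
h:=\frac{\psi}{\psi'},\qquad f:=\frac{xyW}{V},\qquad g:=\frac{hf'}{f},\qquad
h^0:=\frac{\psi^0}{(\psi^0)'},\qquad \eta:=h^0\,(\ln W^0)' .
\]

\begin{lemma}\label{lem:link}
Assume (D1) and (D2).
\begin{itemize}
\item[(a)] Each equation in~\eqref{eq:P} has a unique solution. The price $P(y)$ is the unique maximizer of $D(p)(a+p-x\mu(p))$ over $p<\bar p$, and $V>0$. The functions $P,P^0$ are decreasing, and $W,W^0$ are increasing.
\item[(b)] Both $h$ and $h^0$ lie in $[y,\frac43y]$, so $\psi$ and $\psi^0$ are increasing bijections of $(0,\infty)$. Moreover,
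\[
0<\eta\le y,\qquad 0<g\le1,\qquad 0\le h'-1\le\min\{2y,\tfrac23g\}.
\]
\item[(c)] If (D3) also holds, then $-2g\le g'\le g/4$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) The derivative of $D(a+p-x\mu)$ in $p$ is $-DF/\mu$, where $F:=a+p-\mu(1+x\lambda)$. Since $\mu\lambda'=-\lambda^2\omega$,
\[
\frac{\partial F}{\partial p}=x\lambda^2E>0,\qquad E:=1+\tau y+\omega .
\]
Also $F\to-\infty$ as $p\to-\infty$, and $F>0$ as $p$ approaches $\bar p$. So $F$ has a unique zero $P$, and it is the unique maximizer. Likewise, $p-x\mu(p)$ is strictly increasing, negative at $0$ and positive as $p$ approaches $\bar p$, which defines $P^0\in(0,\bar p)$.

Both $P$ and $P^0$ are $C^2$, and implicit differentiation gives
\begin{equation}\label{eq:Pprime}
P'=-\frac{x\mu\tau}{E},\qquad (P^0)'=-\frac{x\mu\tau}{1+\tau y}.
\end{equation}
Here and below, demand quantities are evaluated at $P$ for non-neutral functions and at $P^0$ for neutral ones. By~\eqref{eq:muD}, $W$ and $W^0$ increase. The equation $F=0$ gives $V=xW(y+\lambda)>0$, and hence $f=\tau y/(1+\tau y)$.

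(b) The envelope theorem gives $V'=x^2W$, so $V'/V=x\tau/(1+\tau y)$. By~\eqref{eq:Pprime}, $(V^0)'/V^0$ has the same expression. Put $Q:=1+y+\tau y^2$ and $\nu:=\tau y^2/Q$. Both $h$ and $h^0$ then take the form
\[
\frac{y(1+y)(1+\tau y)}{Q}=y+\nu,\qquad\text{where}\quad 0<\nu\le\frac{y^2}{1+y+y^2}\le\min\Bigl\{\frac y3,\,y^2\Bigr\}.
\]
By~\eqref{eq:muD} and~\eqref{eq:Pprime}, $(\ln W^0)'=x/(1+\tau y)$. Hence $\eta=y/Q\le y$.

In the rest of the proof, demand quantities are evaluated at $P(y)$. Let $\delta:=xy\omega/E$. Since $xy=1-x<1$ and $\omega/E<1$,
\begin{equation}\label{eq:delta}
0\le\delta\le xy,\qquad 1-\delta\ge x,\qquad 1-\delta\ge\frac{1+\tau y}{E}.
\end{equation}
From~\eqref{eq:Pprime} we get $\frac{\dd}{\dd y}(\tau y)=\tau(1-\delta)$ and $\frac{\dd\omega}{\dd y}=-x\zeta/E$. The first identity gives $yf'/f=(1-\delta)/(1+\tau y)$. Using it also to differentiate $\nu/(1-\nu)=x\tau y^2$, we obtain
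\begin{equation}\label{eq:g}
g=(1-\nu)(1-\delta),\qquad h'-1=\nu'=\frac\nu y(1-\nu)(1-\delta+x).
\end{equation}
Thus $0<g\le1$. Since $x\le1-\delta$, we also have $0\le h'-1\le2g\nu/y$. The bounds on $\nu$ complete (b).

(c) Differentiating $\delta$ gives
\[
y\delta'=x\delta-\frac{\tau y\,\delta(1-\delta)}{E}-\frac{x^2y^2(1+\tau y)\zeta}{E^3}.
\]
Together with~\eqref{eq:g}, this yields
\begin{equation}\label{eq:gprime}
-\frac{yg'}{g}=\nu x+\Bigl[\nu(1-\delta)-\frac{\tau y\delta}{E}\Bigr]+\frac{x\delta}{1-\delta}
-x^2y^2\,\frac{1+\tau y}{E(1-\delta)}\,\frac{\zeta}{E^2}.
\end{equation}
The bracket is nonnegative. Indeed, $Q\le(1+y)(1+\tau y)$ gives $\nu\ge x\tau y^2/(1+\tau y)$, so by~\eqref{eq:delta}
\[
\nu(1-\delta)\ge\frac{x\tau y^2}{E}\ge\frac{\tau y\delta}{E}.
\]
The sum of the first three terms of~\eqref{eq:gprime} therefore lies between $0$ and $2\nu+\delta\le\frac53y$. By (D3) and~\eqref{eq:delta}, the last term has absolute value at most $x^2y^2\le y/4$. Hence $-y/4\le-yg'/g\le2y$.
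\end{IEEEproof}

The first four rows of Table~\ref{tab:demands} follow by direct differentiation. For probit demand, let $I_j:=\int_0^\infty z^je^{-pz-z^2/2}\dd z$. Then $\mu=I_0$ and $I_j'=-I_{j+1}$, so
\[
\lambda=1+I_1,\qquad\omega=\frac{I_0I_2}{\lambda^2},\qquad\zeta=2\omega^2-\frac{\omega I_1}{\lambda}-\frac{I_0^2I_3}{\lambda^3}.
\]
In particular (D1) and (D2) hold. By the Cauchy--Schwarz inequality, $(I_j)$ is log-convex. This gives $I_2^2\le I_1I_3\le\lambda I_3$, whence $\zeta\le\omega^2$. Integration by parts gives $jI_{j-1}=pI_j+I_{j+1}$ for $j\ge1$, so
\[
3I_1I_2-I_0I_3=I_1I_4-I_2I_3\ge0 .
\]
Therefore $I_0^2I_3/\lambda^3\le3\omega$, and $\zeta\ge-4\omega\ge-(1+\omega)^2$. This proves (D3).

\subsection{CP investments}\label{app:cp}

Fix a CP and omit the index $m$. Put $T_n:=t_n^{w_{nm}}$ and
\[
A:=\sum_n(a_n-q_n)T_nD_n(p_n),\qquad A^+:=\max\{A,0\}.
\]
In the last stage the CP maximizes $c^vA-\beta c$ over $c\ge0$. The unique solution is $c=(vA^+/\beta)^{1+s}$. The resulting profit before entry costs is $(1-v)(v/\beta)^s(A^+)^{1+s}$, which is strictly increasing in $A^+$.

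\subsection{ISP choices of user prices}\label{app:prices}

ISP profits are sums over CPs, and the term of a CP involves only the prices of its own content. A price profile is therefore an equilibrium exactly when it is one for each CP separately.

An ISP with $t_n=0$ earns nothing and affects nobody. We leave such ISPs out here and in the next subsection, and assume that at least one ISP remains. Up to positive factors, the payoffs associated with our CP are
\[
(p_n+q_n)D_n(p_n)(A^+)^s .
\]
When $A>0$, put $\tilde Z:=A/s$ and $\tilde y_n:=(a_n-q_n)T_nD_n(p_n)/\tilde Z$. Then $\sum_n\tilde y_n=s$.

\begin{lemma}\label{lem:prices}
Assume (D1), and fix any payments $q$.
\begin{itemize}
\item[(a)] The pricing game has a pure equilibrium.
\item[(b)] In an equilibrium with $A>0$, every ISP with $\tilde y_n>0$ satisfies
\begin{equation}\label{eq:foc}
p_n<\bar p_n,\qquad p_n+q_n=\frac{\mu_n(p_n)}{1+\tilde y_n}.
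\end{equation}
\item[(c)] If $-\bar p_n<q_n<a_n$ for all $n$, exactly one price vector satisfies~\eqref{eq:foc} for all $n$, and it is the only equilibrium.
\end{itemize}
\end{lemma}

For exponential demand, \eqref{eq:foc} is the first-order condition used in~\cite{MS}.

\begin{IEEEproof}
(a) An ISP with $q_n\le-\bar p_n$ can never obtain a positive payoff. We assign it the price $\bar p_n$, which is always a best response. Call the other ISPs active. If none of them has $q_n<a_n$, then $A\le0$ whatever prices they set, and any choice is an equilibrium.

Otherwise, consider the function
\[
(A^+)^s\prod_{n\text{ active}}(p_n+q_n)D_n(p_n)\qquad\text{on}\quad\prod_{n\text{ active}}[-q_n,\infty).
\]
It is continuous and tends to zero at infinity. It is positive somewhere: give one active ISP with $q_n<a_n$ a price in $(-q_n,\bar p_n)$, and make the other active demands positive but small. So it attains a positive maximum.

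At a maximizer, each active ISP's payoff, as a function of its own price, is a positive multiple of this function. Prices below $-q_n$ give a nonpositive payoff. The maximizer is thus an equilibrium.

(b) If $\tilde y_n>0$ then $D_n(p_n)>0$. The payoff is differentiable at $p_n$, with derivative
\[
D_n(p_n)A^s\Bigl[1-\frac{(p_n+q_n)(1+\tilde y_n)}{\mu_n(p_n)}\Bigr],
\]
which must vanish.

(c) All terms of $A$ are now nonnegative, and every ISP can secure a positive payoff. So every equilibrium has all $\tilde y_n>0$ and satisfies~\eqref{eq:foc}. By (a), it remains to show that~\eqref{eq:foc} has at most one solution.

On $(-q_n,\bar p_n)$ let $Y_n(p):=\mu_n(p)/(p+q_n)-1$. By (D1), $Y_n'\le-(1+Y_n)^2/\mu_n<0$. On the interval where $Y_n>0$, it follows that
\[
\Bigl(\ln\frac{Y_n}{D_n}\Bigr)'\le\frac1{\mu_n}\Bigl(1-\frac{(1+Y_n)^2}{Y_n}\Bigr)<0 .
\]
A solution of~\eqref{eq:foc} has $\tilde y_n=Y_n(p_n)>0$ and $Y_n(p_n)/D_n(p_n)=(a_n-q_n)T_n/\tilde Z$. Thus $\tilde Z$ determines all the prices, and a larger $\tilde Z$ makes every $\tilde y_n$ strictly smaller. The condition $\sum_n\tilde y_n=s$ then determines $\tilde Z$.
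\end{IEEEproof}

\subsection{CP choices of side payments}\label{app:q}

Let $Z$ and $(y_n)$ solve~\eqref{eq:shares}, and let $p^*,q^*$ be given by~\eqref{eq:pq}. We have $q_n^*>-p_n^*>-\bar p_n$, and
\[
(a_n-q_n^*)T_nD_n(p_n^*)=T_nV_n(y_n)=y_nZ>0 .
\]
So Lemma~\ref{lem:prices}(c) applies to $q^*$, and $p^*$ satisfies~\eqref{eq:foc} with $\tilde Z=Z$ and $\tilde y=y$. By offering $q^*$, the CP therefore secures $A=sZ$.

Now take any payments $q$ and any pricing equilibrium with $A>0$. If $\tilde y_n>0$, then~\eqref{eq:foc} and Lemma~\ref{lem:link}(a) give
\[
\tilde y_n\tilde Z=T_nD_n(p_n)\Bigl(a_n+p_n-\frac{\mu_n(p_n)}{1+\tilde y_n}\Bigr)\le T_nV_n(\tilde y_n),
\]
with equality only if $p_n=P_n(\tilde y_n)$. Equivalently, $\tilde y_n\le\psi_n^{-1}(T_n/\tilde Z)$. This last inequality also holds, strictly, when $\tilde y_n\le0$. Summing over $n$,
\[
s\le\sum_n\psi_n^{-1}(T_n/\tilde Z),
\]
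so $\tilde Z\le Z$. Equality forces $\tilde y_n=y_n$ and $p_n=p_n^*$ for all $n$, and then $q=q^*$ by~\eqref{eq:foc}.

Hence $q^*$ is the CP's unique optimal choice. This is true whatever the other CPs offer, and whichever pricing equilibria are played after other offers. For every $t$, the subgame after the first stage thus has an equilibrium, and all its equilibria give the same payoffs. An ISP with $t_n>0$ receives from our CP's traffic the revenue
\begin{equation}\label{eq:rev}
R_n=KT_nZ^s\frac{W_n(y_n)}{1+y_n}=KZ^{1+s}f_n(y_n),
\end{equation}
as in~\eqref{eq:R}. This conclusion uses only (D1) and (D2).

\subsection{ISP investments}\label{app:invest}

Keep the CP fixed and let all $T_n$ be positive. Write $\partial_j$ for $\partial/\partial\ln T_j$, and evaluate $h_n,g_n$ and their derivatives at $y_n$. Set
\[
H:=\sum_ih_i,\qquad\rho_n:=\frac{h_n}{H},\qquad L_n:=1+s-g_n,\qquad d_n:=h_n'-1,\qquad\bar d:=\sum_i\rho_id_i .
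\]
Lemma~\ref{lem:link}(b) and $\sum_iy_i=s$ give
\begin{equation}\label{eq:HL}
s\le H\le\tfrac43s,\qquad L_n\ge s,\qquad L_n\rho_n\ge\tfrac34h_n .
\end{equation}
Differentiating~\eqref{eq:shares} gives $\partial_jy_n=h_n(\mathbf 1_{j=n}-\partial_j\ln Z)$. These derivatives sum to zero over $n$, so
\begin{equation}\label{eq:dZ}
\partial_j\ln Z=\rho_j,\qquad\partial_jy_n=h_n(\mathbf 1_{j=n}-\rho_j).
\end{equation}
From~\eqref{eq:rev} we then obtain
\begin{equation}\label{eq:eps}
\partial_j\ln R_n=g_n\mathbf 1_{j=n}+L_n\rho_j>0,\qquad\epsilon_n:=\partial_n\ln R_n=g_n+L_n\rho_n .
\end{equation}
The next lemma is the central step.

\begin{lemma}\label{lem:key}
Under (D1)--(D3), $\partial_j\ln(\epsilon_nR_n)\ge0$ for all $j$ and $n$. Moreover, $\sum_j\partial_j\ln(\epsilon_nR_n)=1+s$.
\end{lemma}

\begin{IEEEproof}
Multiplying all the $T_j$ by a constant multiplies $Z$ by that constant and leaves $y$ unchanged. So $\epsilon_nR_n$ is homogeneous of degree $1+s$, which gives the sum.

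For the signs, \eqref{eq:dZ} yields
\begin{align}
\partial_j\ln\rho_n&=(1+d_n)(\mathbf 1_{j=n}-\rho_j)-\rho_j(d_j-\bar d),\label{eq:drho}\\
\partial_j\epsilon_n&=(1-\rho_n)g_n'h_n(\mathbf 1_{j=n}-\rho_j)+L_n\,\partial_j\rho_n .\nonumber
\end{align}

\emph{Case $j=n$.} We have
\begin{equation}\label{eq:own}
\frac{\partial_n(\epsilon_nR_n)}{R_n}=\epsilon_n^2+(1-\rho_n)^2g_n'h_n+L_n\,\partial_n\rho_n .
\end{equation}
All $d_i$ are nonnegative, so $d_n-\bar d\le(1-\rho_n)d_n$, and~\eqref{eq:drho} gives $\partial_n\rho_n\ge0$. By the inequality of arithmetic and geometric means and~\eqref{eq:HL},
\[
\epsilon_n^2\ge4g_nL_n\rho_n\ge3g_nh_n .
\]
The middle term of~\eqref{eq:own} is at least $-2g_nh_n$ by Lemma~\ref{lem:link}(c). So~\eqref{eq:own} is positive.

\emph{Case $j\ne n$.} We use $\epsilon_n=(1+s)\rho_n+(1-\rho_n)g_n$ and $\bar d\ge\rho_nd_n+\rho_jd_j$:
\begin{align*}
\frac{\partial_j(\epsilon_nR_n)}{R_nL_n\rho_j}
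&=\epsilon_n-(1-\rho_n)\frac{g_n'h_n}{L_n}-\rho_n(1+d_n+d_j-\bar d)\\
&\ge(1-\rho_n)\Bigl[g_n-\frac{g_n'h_n}{L_n}-\rho_nd_n\Bigr]+\rho_n\bigl[s-(1-\rho_j)d_j\bigr].
\end{align*}
In the first bracket, $g_n'\le g_n/4$ and $h_n/L_n\le4/3$, while $d_n\le\frac23g_n$. That bracket is therefore nonnegative. For the second, $1-\rho_j=\sum_{i\ne j}h_i/H\le\frac43(s-y_j)/s$ and $d_j\le2y_j$. Hence
\[
(1-\rho_j)d_j\le\frac{8\,y_j(s-y_j)}{3s}\le\frac23s,
\]
and the second bracket is positive.
\end{IEEEproof}

We now restore the index $m$ and finish the proof of Proposition~\ref{prop:main}. By~\eqref{eq:eps},
\[
\Phi_n(u)=\ln\Bigl(\frac1{\alpha_n}\sum_mw_{nm}\epsilon_{nm}R_{nm}\Bigr).
\]
The gradient of $\Phi_n$ is a convex combination, over $m$, of the gradients of $\ln(\epsilon_{nm}R_{nm})$. Since $\ln T_{jm}=w_{jm}u_j$, Lemma~\ref{lem:key} shows that each of these gradients has nonnegative entries, with sum at most $(1+s_m)\max_jw_{jm}\le\kappa$. So $\Phi$ is nondecreasing and $\kappa$-Lipschitz in the maximum norm. By Banach's theorem it has a unique fixed point $u^*$.

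It remains to identify the equilibria of the first stage with the fixed points of $\Phi$. First, zero investment is never a best response. Whatever the other ISPs invest, $t_n>0$ gives $y_{nm}\le s_m$, and hence $Z_m\ge t_n^{w_{nm}}/\psi_{nm}(s_m)$. Also $W_{nm}(y_{nm})\ge W_{nm}(0)$. By~\eqref{eq:rev}, $R_{nm}$ is at least a positive constant times $t_n^{w_{nm}/(1-v_m)}$. This exceeds $\alpha_nt_n$ for small $t_n$.

Second, at positive investments,
\[
\frac{\partial\Pi_{T_n}}{\partial u_n}=\alpha_n\bigl(e^{\Phi_n(u)}-e^{u_n}\bigr).
\]
The function $u_n\mapsto\Phi_n(u)-u_n$ has slope at most $\kappa-1<0$. So the profit increases up to the single point where $u_n=\Phi_n(u)$, and decreases afterwards. That point is the unique global best response.

The first stage thus has $t^*$ as its only equilibrium. Combined with the continuation equilibria constructed above, this proves Proposition~\ref{prop:main}.

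\subsection{Proof of Proposition~\ref{prop:neutral}}\label{app:neutral}

By Appendix~\ref{app:cp}, the revenue of ISP $n$ from one CP's traffic is $KT_nZ^sp_nD_n(p_n)$, where now $sZ=\sum_ja_jT_jD_j(p_j)$. In this subsection, put $y_n=a_nT_nD_n(p_n)/Z$.

\emph{Best responses.} Fix the decisions of the other ISPs. Negative prices are useless, and the profit extends continuously to prices in $[0,\infty]$. Revenue is $O(1+t_n^\kappa)$ uniformly in these prices, so the profit attains its maximum.

With prices fixed in $(0,\bar p_{nm})$, a small investment gives positive profit, as in Appendix~\ref{app:invest}. Every maximizer therefore has $t_n>0$, and then all its prices lie in $(0,\bar p_{nm})$. Its first-order conditions are
\begin{equation}\label{eq:nfoc}
p_{nm}=P^0_{nm}(y_{nm}),\qquad\alpha_nt_n=\sum_mw_{nm}K_mU_{nm},\qquad U_{nm}:=T_{nm}Z_m^{s_m}W^0_{nm}(y_{nm}).
\end{equation}
For one CP, the price condition gives $\psi_n^0(y_n)=T_n/Z$. Along this relation,
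\begin{equation}\label{eq:dU}
\dd\ln U_n=(1+\eta_n)\,\dd\ln T_n+(s-\eta_n)\,\dd\ln Z,\qquad0<\eta_n\le y_n\le s .
\end{equation}

\emph{Uniqueness.} When all ISPs satisfy~\eqref{eq:nfoc}, we have $Z=Z^0(t)$ and $y=y^0(t)$, so $t$ solves~\eqref{eq:neutral}. As in~\eqref{eq:dZ}, the derivatives $\partial_j\ln Z^0$ are positive and sum to one. By~\eqref{eq:dU}, the derivatives $\partial_j\ln U_n$ are nonnegative and sum to $1+s$. The contraction argument used for $\Phi$ then shows that~\eqref{eq:neutral} has exactly one positive solution.

\emph{Existence.} Fix the other ISPs at the decisions given by that solution. Their contribution $A_{-n}=(s-y_n)Z$ to $A$ is then constant. For each $T_n>0$, this equation and $\psi_n^0(y_n)Z=T_n$ determine $y_n$ and $Z$ uniquely, with $y_n=s$ if $N=1$. Differentiating them gives
\[
\frac{\dd\ln Z}{\dd\ln T_n}=\frac{h_n^0}{h_n^0+s-y_n}\le1 .
\]
By~\eqref{eq:dU}, each $U_{nm}$ has elasticity at most $\kappa<1$ in $t_n$. So the conditions~\eqref{eq:nfoc} of ISP $n$ have at most one solution. The candidate decision satisfies them, and so does a best response. The candidate is therefore a best response.

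\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

The analysis of the last three stages does not use $v+w<1$. If $N=M=1$, then $y=s$, and~\eqref{eq:rev} shows that the ISP earns $C\,t^{w/(1-v)}-\alpha t$, with $C>0$ independent of $\alpha$. In both cases of the first claim, this profit is unbounded above.

For the second claim, start from logit demand, for which $\mu(p)=1+e^{-p}$. Let $y_0=s/N$ and $p_0=P(y_0)$. Take a smooth, compactly supported function $\varphi$ with $\varphi(z)=z^3/6$ near $0$. Replace $\mu$ by
\[
\mu(p)+\Lambda\ell^3\varphi\bigl((p-p_0)/\ell\bigr),
\]
and define the new demand by $D(p)=\exp(-\int_0^p\dd z/\mu(z))$. For any $\Lambda>0$, a small enough $\ell>0$ preserves $\mu>0$, $\mu'<0$ and $\mu''>0$, and hence (D1) and (D2).

The values of $\mu,\mu',\mu''$ at $p_0$ are unchanged. So $P(y_0)=p_0$ still holds, and $h,h',g$ keep their values at $y_0$. However, $\zeta(p_0)$ increases by $\Lambda\mu(p_0)^2\tau(p_0)^3$. By the identity~\eqref{eq:gprime}, $g'(y_0)\to\infty$ as $\Lambda\to\infty$.

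Suppose an equilibrium has equal investments $t$. As before, $t>0$. Then $y_n=y_0$, $\rho_n=1/N$ and $w\epsilon_nR_n=\alpha t$, so
\[
\frac{\partial^2\Pi_{T_n}}{\partial u_n^2}=\alpha t\,\bigl(w\,\partial_n\ln(\epsilon_nR_n)-1\bigr).
\]
Neither $\epsilon_n$ nor any quantity on the right of~\eqref{eq:own} other than $g_n'$ depends on $\Lambda$ or $t$. The coefficient of $g'_n$ is positive since $N\ge2$. The second derivative is thus positive for large $\Lambda$, which contradicts optimality.

Finally, permuting the ISPs in an equilibrium with unequal investments produces a second outcome.

\subsection{Proof of Proposition~\ref{prop:pareto}}\label{app:pareto}

Fix a CP. Let $T_n^0,Z^0,y_n^0$ be its quantities in the neutral outcome. For any $t\ge t^0$, let $T_n,Z,y_n$ be its quantities in the non-neutral subgame following $t$. Define
\[
\hat y_n:=(\psi_n^0)^{-1}(T_n^0/Z),\qquad\Delta:=\ln(Z/Z^0).
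\]

\emph{A basic comparison.} Taking $p=P^0$ in Lemma~\ref{lem:link}(a) shows that $V\ge V^0$, so $\psi\le\psi^0$. Hence $y_n\ge\hat y_n$, strictly if $t_n>t_n^0$. Summing gives $\sum_n\hat y_n\le s=\sum_ny_n^0$. It follows that $\Delta\ge0$, strictly if $t\ne t^0$, and that $\hat y_n\le y_n^0$.

Between $\hat y_n$ and $y_n^0$, the function $\ln\psi_n^0$ increases by $\Delta$. On that interval $h_n^0\le\frac43y_n^0$ and $\eta_n\le s$. Therefore
\begin{equation}\label{eq:cmp}
y_n^0-\hat y_n\le\tfrac43y_n^0\Delta,\qquad Z^sW_n^0(\hat y_n)\ge(Z^0)^sW_n^0(y_n^0).
\end{equation}
By~\eqref{eq:cond} and the monotonicity of $W_n^0$, we conclude that
\begin{equation}\label{eq:cmp2}
Z^sW_n(y_n)\ge C_n\,(Z^0)^sW_n^0(y_n^0).
\end{equation}

\emph{Investments and CP profits.} We first show that $\epsilon_n>(1+y_n)/C_n$. Omitting $n$, equations~\eqref{eq:g}, \eqref{eq:HL} and~\eqref{eq:eps} give
\[
\epsilon\ge g+\tfrac34h=(1-\nu)(1-\delta)+\tfrac34\nu+\tfrac34y .
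\]
With constant pass-through, $\delta=0$, and the right side exceeds $\frac34(1+y)$ because $\nu<1$. In general $1-\delta\ge x$, so the right side is at least $\min\{x,\frac34\}+\frac34y$. This exceeds $\frac35(1+y)$, because
\[
x+\tfrac34y-\tfrac35(1+y)=x+\frac{3}{20x}-\frac34\ge2\sqrt{\frac3{20}}-\frac34>0 .
\]

At $t=t^0$, this bound and~\eqref{eq:cmp2} give $\epsilon_nR_n>KT_n^0(Z^0)^sW_n^0(y_n^0)$. Multiply by $w_{nm}$, sum over CPs and use~\eqref{eq:neutral}. With $u^0=\ln t^0$, the result is $\Phi(u^0)>u^0$ in every coordinate.

Since $\Phi$ is monotone, its iterates from $u^0$ increase to $u^*$. Hence $t_n^*>t_n^0$ for all $n$. At $t=t^*$ we then have $\Delta>0$ for every CP, so every CP invests and earns strictly more.

\emph{ISP profits.} The neutral revenue of ISP $n$ from our CP's traffic is
\[
R_n^0=KT_n^0(Z^0)^s\frac{W_n^0(y_n^0)}{1+y_n^0}.
\]
We claim that $R_n>R_n^0$ at $t=t^0$. If $y_n\le y_n^0$, this follows from~\eqref{eq:cmp2}. If $y_n>y_n^0$, then $W_n(y_n)\ge\frac43W_n^0(y_n^0)$, and~\eqref{eq:cmp} gives
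\[
y_n-y_n^0=\sum_{j\ne n}(y_j^0-y_j)\le\sum_j(y_j^0-\hat y_j)\le\tfrac43s\Delta .
\]
Consequently
\[
\Bigl(\frac{Z}{Z^0}\Bigr)^s\ge1+\tfrac34(y_n-y_n^0)>\frac34\,\frac{1+y_n}{1+y_n^0},
\]
and the claim follows again.

By~\eqref{eq:eps}, the revenue of ISP $n$ increases with the investments of the other ISPs. Playing $t_n^0$ against their equilibrium investments would thus already earn it more than its neutral profit. Its equilibrium profit is at least that large.

\emph{User surplus.} Let $S(p):=\int_p^\infty D$ on the link considered. By~\eqref{eq:muD} and the monotonicity of $\lambda$,
\[
\mu(p)D(p)=\int_p^{\bar p}\lambda D\le\lambda(p)S(p).
\]
Hence $\bigl(\ln(S/(\mu D))\bigr)'=\lambda/\mu-D/S\ge0$, so $S/(\mu D)$ is nondecreasing. Condition~\eqref{eq:cond} also implies $P<P^0$ on $(0,s]$. At $t=t^*$ we obtain
\[
Z^sS\bigl(P_n(y_n)\bigr)>Z^sS\bigl(P_n^0(\hat y_n)\bigr)\ge Z^s\frac{W_n^0(\hat y_n)}{W_n^0(y_n^0)}\,S\bigl(P_n^0(y_n^0)\bigr)\ge(Z^0)^sS\bigl(P_n^0(y_n^0)\bigr),
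\]
where the last step uses~\eqref{eq:cmp}. The surplus on the link is $KT_nZ^sS(p_n)$, and $T_n>T_n^0$. So it is strictly larger in the non-neutral outcome.

\emph{The three cases.} For exponential demand, \eqref{eq:P} gives $P^0=\theta x$ and $P=\theta(1+x)-a$, so $W/W^0=e^{a/\theta-1}$.

For linear demand, $\bar p-P^0=\bar p/(1+x)$ and $\bar p-P=(a+\bar p)/(2+2x)$, so $W/W^0=(1+a/\bar p)^2/4$. In both cases, the stated threshold makes the ratio at least $4/3$.

For general demand, $W(y)\ge W(0)$ and $W^0(y)\le\mu(0)D(0)$. As $a\to\infty$, we have $P(0)\to-\infty$ by~\eqref{eq:P}, and hence $W(0)\to\infty$ by~\eqref{eq:muD}. So~\eqref{eq:cond} holds once $a$ exceeds a threshold determined by $D$ alone.

\end{document}
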